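# WORST-CASE OPTIMALITY OF RANK-ONE MINIMIZATION FOR SUCCESSIVE QUADRATIC PROBLEMS IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A sequence of $T$ quadratic functionals with a common Hessian $A$ is to be minimized on an infinite-dimensional real Hilbert space. The linear terms are arbitrary and arrive one at a time. The Davidon-Broyden rank-one iteration is applied with any nonzero step sizes. Its operator is carried from each problem to the next, and a terminal step needing no further gradient is added. Arithmetic is exact and storage is unlimited.

For every class of Hessians defined by $A\ge I$ and upper bounds on the individual eigenvalues, and for all relative tolerances $\epsilon_1,\dots,\epsilon_T$ in the energy norm, two results are proved. First, the algorithm uses exactly the least worst-case number of gradient evaluations among deterministic methods whose answers lie in the span of their evaluation points. Other deterministic methods can save at most one evaluation per problem. Second, this least number differs by at most $T-1$ from the worst-case number of conjugate gradient steps for one problem with tolerance $\epsilon$, where
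$$\operatorname{arccosh}(1/\epsilon)=\sum_{t=1}^T\operatorname{arccosh}(1/\epsilon_t).$$

If the eigenvalue bounds stay away from 1, randomization does not lower the total. A companion optimality theorem treats $A\le I$, with gradient tolerances and bounds on products of eigenvalues. An application to linear-quadratic optimal control is given.

## INTRODUCTION

The rank-one method of Davidon (ref. 1) builds an estimate $V^{(n)}$ of the inverse Hessian from differences of gradients. Goldfarb (ref. 2) showed that for a quadratic function these estimates are monotone if the first lies above or below $A^{-1}$. Straeter (ref. 3) carried the method to Hilbert space and gave conditions for convergence without one-dimensional searches. He also suggested that the accumulated operator should speed the solution of a control problem for many different initial conditions, but he did not estimate the saving.

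Reuse of information from earlier problems has since become common. Examples are deflated conjugate gradients (ref. 4), quasi-Newton preconditioners (ref. 5), and total reuse of Krylov subspaces (ref. 6). The survey in reference 7 notes how little convergence analysis exists. The usual estimates concern one problem of the sequence. They show that the condition number does not increase (ref. 6), or they depend on the quality of the retained subspace (ref. 8). They do not determine the cost of a whole sequence whose linear terms are unrelated.

For a single problem, the optimality or near optimality of Krylov methods among deterministic methods is classical (refs. 9 and 10). Dereziński, Epperly, and Meyer (ref. 11) recently gave lower bounds for randomized methods, sharp up to constant factors. To the writer's knowledge, no corresponding exact result has been published for a sequence of problems with general eigenvalue bounds.

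The purpose of this paper is to determine the worst-case cost of such a sequence and to show that Straeter's proposal attains it. The main case is $V^{(0)}=I\ge A^{-1}$, which arises naturally in optimal control. Theorem 1 shows that every run splits into independent tridiagonal problems whose eigenvalues, taken together, are dominated by those of $A$. Theorem 2 deduces optimality, although the algorithm is never told the eigenvalue bounds. Theorem 3 reduces the cost of $T$ problems to that of one. Theorems 4 and 5 treat randomized methods and the case $V^{(0)}\le A^{-1}$, under the restrictions given in the summary.

Several known devices are used. The stopping test is a form of the Gauss-Radau error bound (ref. 12). The adversary of lemma 3 is of the type used in reference 9. Lemma 5 rests on the addition of image attenuations in matched electrical networks (ref. 13). The proof of theorem 4 uses the truncated likelihood method of reference 14.

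## SYMBOLS

| Symbol | Meaning |
|---|---|
| $A$ | bounded, self-adjoint, strongly positive operator on $H$ |
| $\mathcal A(\Lambda)$ | class of operators with eigenvalue bounds $\Lambda=(\lambda_j)$ |
| $C,\ e(C)$ | tridiagonal block and its error |
| $d_t$ | $\operatorname{arccosh}(1/\epsilon_t)$ |
| $H$ | infinite-dimensional real Hilbert space |
| $K_n$ | Krylov subspace |
| $k_t$ | number of gradient evaluations for problem $t$ |
| $k_\Lambda(\epsilon)$ | worst-case number of conjugate gradient steps |
| $N$ | least worst-case total number of evaluations |
| $\gamma(\lambda)$ | $\log[(\sqrt\lambda+1)/(\sqrt\lambda-1)]$, with $\gamma(1)=\infty$ |
| $\nu(A,\lambda)$ | dimension of the spectral subspace of $A$ above $\lambda$ |
| $u\otimes u$ | the operator $x\mapsto(x,u)u$ |
| $\lVert x\rVert_A$ | $(x,Ax)^{1/2}$ |

## PROBLEM FORMULATION FOR SUCCESSIVE QUADRATIC FUNCTIONALS

For $t=1,\dots,T$, let
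$$J_t(x)=(b_t,x)+\tfrac12(x,Ax),\qquad b_t\ne0. \tag{1}$$
The gradient is $Ax+b_t$, and the minimum is at $\tilde x_t=-A^{-1}b_t$. Each problem starts from the origin; another starting point is handled by translation.

A method receives $b_t$, evaluates the gradient at finitely many points of its choice, and returns an answer $x$. Only then does it receive $b_{t+1}$. An evaluation is equivalent to one product with $A$, and all other work is free. Given $0<\epsilon_t<1$, the answer must satisfy $\|x-\tilde x_t\|_A\le\epsilon_t\|\tilde x_t\|_A$, that is,
$$-2J_t(x)\ge(1-\epsilon_t^2)(b_t,A^{-1}b_t). \tag{2}$$

Let $\lambda_j(A)$ be the supremum, over $j$-dimensional subspaces, of the least Rayleigh quotient of $A$ on the subspace. For a sequence $\Lambda$ with $\lambda_1\ge\lambda_2\ge\dots\ge1$, define
$$\mathcal A(\Lambda)=\{A:\ A\ge I,\ \ \lambda_j(A)\le\lambda_j\ \text{for all } j\}.$$
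The number $\nu(A,\lambda)$ is the supremum of the dimensions of subspaces on which $(x,Ax)>\lambda\|x\|^2$ for $x\ne0$. With $\nu(\Lambda,\lambda)=\#\{j:\lambda_j>\lambda\}$, the eigenvalue bounds are equivalent to
$$\nu(A,\lambda)\le\nu(\Lambda,\lambda)\qquad(\lambda\ge1).$$

A method is *correct* on the class if it meets condition (2) for every $A$ in the class and all $b_t$. It may know $\Lambda$, $T$, and the tolerances in advance. It is *verifying* if each answer lies in the span of all evaluation points used so far, so that the value and gradient at the answer are known. The evaluation points themselves are unrestricted.

Any method becomes verifying after one additional evaluation per problem. Moreover, a deterministic method that is correct for all $A\ge I$ must be verifying. Indeed, suppose an answer $x$ has a component $w\ne0$ orthogonal to the evaluation points. Then $A+s\,w\otimes w$ gives the same data, and condition (2) fails for large $s$.

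## RANK-ONE ALGORITHM WITH RETAINED OPERATOR

The first problem starts with $V^{(0)}=I$. Any other strongly positive initial estimate reduces to this one by a change of inner product. Each later problem starts with the last operator of its predecessor.

With the subscript $t$ omitted, let $x_0=0$ and $g_n=Ax_n+b$. For $n=0,1,\dots$, the steps are as follows.

1. Choose $\alpha_n\ne0$. Put $\sigma_n=-\alpha_nV^{(n)}g_n$ and evaluate the gradient $g^*$ at $x^*=x_n+\sigma_n$.

2. Put $y_n=g^*-g_n$ and $r_n=V^{(n)}y_n-\sigma_n$. If $r_n=0$, leave the operator unchanged. Otherwise set
$$V^{(n+1)}=V^{(n)}-\frac{r_n\otimes r_n}{(r_n,y_n)}.$$

3. Let $x_{n+1}$ be either $x^*$ or $x_n$.

4. Let $\hat x$ minimize $J$ on $S_{n+1}=\operatorname{span}(\sigma_0,\dots,\sigma_n)$. Return $\hat x$ if
$$-2J(\hat x)\ge(1-\epsilon^2)(b,V^{(n+1)}b). \tag{3}$$

The choices in steps 1 and 3 may follow any deterministic rule based on the available data. One such rule takes $\alpha_n=1$ and rejects uphill points, as in reference 3. The special branches given there for a vanishing correction are not needed.

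Step 4 is an addition to the algorithm of reference 3. It requires no evaluation because $A\sigma_i=y_i$ is known. The algorithm is verifying.

## THEOREMS VALID FOR EVERY CHOICE OF $\alpha_n$

The first lemma collects facts from references 2 and 3.

**Lemma 1:** Suppose that $V^{(0)}$ is strongly positive and that $V^{(0)}\ge A^{-1}$ or $V^{(0)}\le A^{-1}$. Then every update is defined, $V^{(n+1)}$ lies between $V^{(n)}$ and $A^{-1}$, and $V^{(n)}Ax=x$ for $x\in S_n$.

**Proof:** Let $D=V^{(n)}-A^{-1}$ be semidefinite. Since $r_n=Dy_n$, the denominator vanishes only if $r_n=0$. Otherwise the new difference is
$$D-\frac{Dy_n\otimes Dy_n}{(y_n,Dy_n)}.$$
By the Schwarz inequality it lies between $0$ and $D$. In both cases the new difference annihilates $y_n$ and the null space of $D$. Induction completes the proof. ∎

The hypothesis therefore passes from each problem to the next. If $A\ge I$, then $V^{(n)}\ge A^{-1}$ throughout, and test (3) implies condition (2).

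Let $V_t$ be the operator with which problem $t$ starts. The substitution $x=V_t^{1/2}\bar x$ preserves the algorithm and test (3). It replaces $V_t$, $A$, and $b_t$ by
$$I,\qquad M=M_t=V_t^{1/2}AV_t^{1/2},\qquad b=V_t^{1/2}b_t.$$
These coordinates are used within one problem. Put
$$B_n=(V^{(n)})^{-1},\qquad K_n=\operatorname{span}(b,Mb,\dots,M^{n-1}b),\qquad S_0=K_0=\{0\}.$$

**Lemma 2:** Under the hypothesis of lemma 1, suppose that the algorithm has not stopped after $n\ge0$ evaluations. Then $S_{n+1}=K_{n+1}$, and this space has dimension $n+1$. Furthermore, $B_n=M$ on $K_n$, the space $K_{n+1}$ is invariant under $B_n$, and $B_n=I$ on $K_{n+1}^\perp$.

**Proof:** Assume inductively that $S_n=K_n$ has dimension $n$ and that the range of $V^{(n)}-I$ lies in $K_{n+1}$. The assertions about $B_n$ follow from self-adjointness and lemma 1. Since $x_n\in K_n$, both $g_n$ and $\sigma_n$ lie in $K_{n+1}$.

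Suppose that $\sigma_n\in S_n$. Then
$$g_n=-B_n\sigma_n/\alpha_n=-M\sigma_n/\alpha_n,$$
so the minimum $\tilde x=x_n+\sigma_n/\alpha_n$ lies in $S_n$. For $n=0$ this contradicts $b\ne0$. For $n\ge1$, lemma 1 gives $V^{(n)}b=-\tilde x$. Hence $(b,V^{(n)}b)=-2J(\tilde x)$, and the algorithm would have stopped.

Thus $S_{n+1}=K_{n+1}$ has dimension $n+1$. Finally, $r_n=V^{(n)}M\sigma_n-\sigma_n$ lies in $K_{n+2}$, which completes the induction. ∎

A *block* of order $k\ge1$ is a symmetric tridiagonal $k\times k$ matrix $C$ with nonzero subdiagonal entries and least eigenvalue 1. Its *error* $e(C)$ is the least relative error, in the norm $\|\cdot\|_C$, with which a vector whose last coordinate is zero approximates the minimizer of $x_1+\frac12(x,Cx)$. Scaling the linear term does not change this number.

Equivalently, $e(C)$ is the relative error after $k-1$ conjugate gradient steps. It equals 1 for $k=1$. For $k\ge2$ the classical Chebyshev bound gives
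$$e(C)\le1/\cosh\big((k-1)\gamma(\|C\|)\big). \tag{4}$$

**Theorem 1 (Splitting theorem):** Let $A\ge I$. The algorithm ends each problem after finitely many evaluations $k_t$. There are blocks $C_t$ of order $k_t$ such that $e(C_t)>\epsilon_t$ and
$$\sum_{t=1}^T\nu(C_t,\lambda)\le\nu(A,\lambda)\qquad(\lambda\ge1). \tag{5}$$

**Proof:** Fix $t$. By lemma 1,
$$I=B_0\le B_1\le\dots\le M.$$
Suppose that the algorithm has not stopped after $n$ evaluations. Let $C$ be the matrix of $B_n$ on $K_{n+1}$ in the orthonormal basis obtained from $b,Mb,\dots,M^nb$.

Since $B_n=M$ on $K_n$, this matrix is tridiagonal with nonzero subdiagonal entries. Since $B_n-I$ is nonnegative and has rank at most $n$, the least eigenvalue of $C$ is 1. Thus $C$ is a block.

The functional $(b,x)+\frac12(x,B_nx)$ agrees with $J$ on $K_n$, and its minimum is $-\frac12(b,V^{(n)}b)$. For $n\ge1$, failure of test (3) therefore says exactly that $e(C)>\epsilon_t$. For $n=0$ this inequality is automatic. Since $\|C\|\le\|M\|$, bound (4) limits $n$. The algorithm stops after some number $k=k_t$ of evaluations. Let $C_t$ be the block obtained for $n=k-1$.

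The last evaluation separates this block from the later problems. Put $R=M-B_k\ge0$. By lemmas 1 and 2, $R$ vanishes on $K_k$, whereas $B_{k-1}-I$ vanishes on $K_k^\perp$. Consequently,
$$M=B_k+R\ \ge\ B_{k-1}+R=C_t\oplus(I+R)\big|_{K_k^\perp}.$$
For $\lambda\ge1$ it follows that
$$\nu(M_t,\lambda)\ge\nu(C_t,\lambda)+\nu(I+R,\lambda).$$

In the present coordinates, $\nu(M_{t+1},\lambda)$ is the supremum of the dimensions of subspaces on which $(x,Mx)>\lambda(x,B_kx)$. On such a subspace,
$$(x,Rx)>(\lambda-1)(x,B_kx)\ge(\lambda-1)\|x\|^2.$$
Therefore $\nu(M_{t+1},\lambda)\le\nu(I+R,\lambda)$, and
$$\nu(M_t,\lambda)\ge\nu(C_t,\lambda)+\nu(M_{t+1},\lambda).$$
Iteration from $M_1=A$ gives inequality (5). ∎

## COMPARISON WITH ALL DETERMINISTIC METHODS

Call $(k_1,\dots,k_T)$ *admissible* if there are blocks $C_t$ of order $k_t$ with
$$e(C_t)>\epsilon_t,\qquad\sum_t\nu(C_t,\lambda)\le\nu(\Lambda,\lambda)\quad(\lambda\ge1). \tag{6}$$
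By bound (4), there are finitely many admissible vectors.

More generally, let $C_t$ be any symmetric positive definite tridiagonal matrices of orders $k_t$. Given orthonormal vectors $q_{t,i}$, where $1\le t\le T$ and $1\le i\le k_t$, let $A_q$ have matrix $C_t$ on the span of $q_{t,1},\dots,q_{t,k_t}$ for each $t$. Let it be the identity on the orthogonal complement of all these vectors.

**Lemma 3:** Let $\beta_t>0$ and $b_t=\beta_tq_{t,1}$. Suppose that a deterministic verifying method is correct on a class containing every $A_q$ and every operator obtained from $A_q$ by replacing some $C_t$ with identity matrices. Then the $q_{t,i}$ can be chosen so that, whenever the method uses fewer than $k_t$ evaluations for problem $t$, its answer is orthogonal to $q_{t,k_t}$.

**Proof:** The vectors are chosen while the method runs. Each is taken orthogonal to all vectors already chosen and to all evaluation points already submitted.

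Choose $q_{t,1}$ at the start of problem $t$. If $j<k_t$, choose $q_{t,j+1}$ just after the $j$th point $z$ of that problem is submitted. The point $z$ is orthogonal to this vector and to all later ones. Since $C_t$ is tridiagonal, $A_qz$ is determined by the vectors already chosen, and the gradient can be supplied. Any vectors of problem $t$ that remain are chosen when the method answers.

Each problem does end. Once its vectors have all been chosen, the replies are those of the operator formed from $C_1,\dots,C_t$, which belongs to the class.

If at most $k_t-1$ evaluations are used, then $q_{t,k_t}$ is orthogonal to every evaluation point up to the end of problem $t$. It is therefore orthogonal to the answer. ∎

**Theorem 2 (Optimality):** Let $\Lambda$ and the tolerances be arbitrary.

(a) For every $A\in\mathcal A(\Lambda)$ and all $b_t$, the counts of the rank-one algorithm form an admissible vector.

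(b) Let $(k_t)$ be admissible, and let a deterministic method be correct on $\mathcal A(\Lambda)$. There is one instance in the class on which the method uses at least $k_t-1$ evaluations for every $t$. If the method is verifying, $k_t-1$ can be replaced by $k_t$.

Consequently, for every nondecreasing function of $(k_1,\dots,k_T)$, the rank-one algorithm has the least worst-case value among correct deterministic verifying methods.

**Proof:** Part (a) is theorem 1.

For part (b), first let the method be verifying. Apply lemma 3 to the blocks in condition (6), with $\beta_t=1$. The operators involved belong to $\mathcal A(\Lambda)$. An answer orthogonal to $q_{t,k_t}$ has relative error at least $e(C_t)>\epsilon_t$, since components outside the $t$th block only add to the error. Hence at least $k_t$ evaluations are used.

For any other method, append an evaluation at each answer and apply the verifying case. ∎

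In particular, the least worst-case total for deterministic verifying methods is
$$N=\max\{k_1+\dots+k_T:\ (k_t)\text{ admissible}\}. \tag{7}$$
This is also the worst-case total of the rank-one algorithm, whatever its step-size rule. The same algorithm minimizes, for example, the worst-case number of problems that exceed a prescribed number of evaluations.

## REDUCTION OF $T$ PROBLEMS TO ONE

The value (7) is found by writing each block as a ladder network.

Changes of sign of the basis vectors make the subdiagonal of a block $C$ negative without changing $e(C)$. By the Perron-Frobenius theorem, $C-I$ then has a null vector $v$ with positive entries. Put
$$x_i=v_if_i,\qquad c_i=v_i^2,\qquad 1/a_i=-C_{i,i+1}v_iv_{i+1}.$$
Expansion, with use of $(C-I)v=0$, gives
$$\|x\|^2=\sum_{i=1}^kc_if_i^2,\qquad (x,Cx)=\sum_{i=1}^kc_if_i^2+\sum_{i=1}^{k-1}\frac{(f_{i+1}-f_i)^2}{a_i}. \tag{8}$$

Conversely, any positive $c_i$ and $a_i$ define a block through equations (8). Such data will be called a *ladder* with $k$ nodes. Replacing $(c_i,a_i)$ by $(sc_i,a_i/s)$, where $s>0$, leaves the block unchanged. The transfer matrix of the ladder is
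$$P=L(c_1)U(a_1)L(c_2)\cdots U(a_{k-1})L(c_k),$$
where
$$L(c)=\begin{pmatrix}1&0\\c&1\end{pmatrix},\qquad U(a)=\begin{pmatrix}1&a\\0&1\end{pmatrix}.$$
For any $2\times2$ matrix with nonnegative entries and determinant 1, define the *attenuation* $\delta(P)\ge0$ by
$$\cosh^2\delta=P_{11}P_{22},\qquad\sinh^2\delta=P_{12}P_{21}.$$

**Lemma 4:** The error of a block is $e(C)=1/\cosh\delta(P)$.

**Proof:** The case $k=1$ is immediate. For $k\ge2$, let $Y$ be the minimum of the second form in equations (8) subject to $f_1=1$. Let $Y_0$ be the minimum subject also to $f_k=0$. The corresponding minima of $f_1+\frac12(x,Cx)$, with $f_1$ free, are $-1/(2Y)$ and $-1/(2Y_0)$. Hence
$$e(C)^2=1-Y/Y_0.$$

Eliminate the variables starting from the last node. A node changes the current coefficient $y$ to $y+c_i$, and a link changes it to $y/(1+a_iy)$. These are the actions of $L(c_i)$ and $U(a_i)$ on the ratio of the second component of a vector to the first.

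A free last node corresponds to the initial vector $(1,0)$, and $f_k=0$ corresponds to $(0,1)$. Thus $Y=P_{21}/P_{11}$ and $Y_0=P_{22}/P_{12}$. Since $\det P=1$, it follows that $e(C)^2=1/(P_{11}P_{22})$. ∎

**Lemma 5:** (a) For nonnegative matrices of determinant 1,
$$\delta(PP')\ge\delta(P)+\delta(P').$$

(b) Given blocks $C$ and $C'$ of orders $k$ and $k'$, there is a block $C''$ of order $k+k'-1$ whose attenuation is the sum of theirs and for which
$$\nu(C'',\lambda)\le\nu(C,\lambda)+\nu(C',\lambda)\qquad(\lambda\ge1).$$

**Proof:** Write $\delta=\delta(P)$ and $\delta'=\delta(P')$. The Schwarz inequality gives
$$
\begin{aligned}
\cosh^2\delta(PP')&=(P_{11}P'_{11}+P_{12}P'_{21})(P_{22}P'_{22}+P_{21}P'_{12})\\
&\ge(\cosh\delta\cosh\delta'+\sinh\delta\sinh\delta')^2.
\end{aligned}
$$
This proves part (a). Equality holds if
$$P_{11}P'_{11}P_{21}P'_{12}=P_{12}P'_{21}P_{22}P'_{22}. \tag{9}$$

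Part (b) is trivial if either order is 1. Otherwise all entries of the two transfer matrices are positive. Scaling the second ladder multiplies $P'_{21}$ by $s$, divides $P'_{12}$ by $s$, and fixes the diagonal. Choose $s$ so that equation (9) holds.

Now identify the last node of the first ladder with the first node of the second, and add their weights. Since $L(c)L(c')=L(c+c')$, the new transfer matrix is $PP'$, so the attenuations add. The two forms (8) of the new ladder are the restrictions of those of $C\oplus C'$ to the hyperplane $f_k=f'_1$. Restriction cannot increase $\nu$. ∎

Let $k_\Lambda(\epsilon)$ be the least $k$ such that $k$ ordinary conjugate gradient steps reach relative energy error at most $\epsilon$ for every $A\in\mathcal A(\Lambda)$ and every linear term.

**Theorem 3 (Addition law):** Let $d=d_1+\dots+d_T$ and $\epsilon=1/\cosh d$. Then for every $\Lambda$,
$$|N-k_\Lambda(\epsilon)|\le T-1. \tag{10}$$

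**Proof:** Let $k$ be the largest admissible order for a single problem with tolerance $\epsilon$. On a first problem, the points $\hat x$ of step 4 are the conjugate gradient iterates, by lemma 2. Thus theorem 2(a) gives $k_\Lambda(\epsilon)\le k$. An admissible block of order $k$, extended by the identity, defeats $k-1$ steps. Hence $k=k_\Lambda(\epsilon)$.

Take blocks satisfying condition (6) with total order $N$. By lemma 4, their attenuations are less than the respective $d_t$. Repeated use of lemma 5(b) gives one block of order $N-T+1$ that obeys the eigenvalue bounds and has attenuation less than $d$. Therefore $k\ge N-T+1$.

Conversely, take an admissible ladder with $k$ nodes and attenuation less than $d$. Form $T$ groups of nodes as follows. For $t=1,\dots,T-1$, begin at the first unused node and take the longest run of consecutive nodes whose ladder has attenuation less than $d_t$. Such a run exists while nodes remain, since one node has attenuation zero. Discard the next node, if there is one. The nodes left at the end form group $T$.

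If group $T$ is nonempty, each earlier group together with its discarded node has attenuation at least $d_t$. Lemma 5(a) then shows that group $T$ has attenuation less than
$$d-(d_1+\dots+d_{T-1})=d_T.$$
Replace any empty group by the block of order 1. The resulting blocks satisfy $e(C_t)>\epsilon_t$.

The direct sum of the nonempty groups arises from equations (8) by setting $f_i=0$ at the discarded nodes and deleting the nonnegative link terms that touch them. Neither operation increases $\nu$, and blocks of order 1 contribute nothing for $\lambda\ge1$. Thus condition (6) holds. At most $T-1$ nodes were discarded, so $N\ge k-T+1$. ∎

Theorems 2 and 3 extend to unions of the classes $\mathcal A(\Lambda)$ by taking suprema over $\Lambda$. Examples are the classes defined by $A\ge I$ together with a bound on $\det A$ or on a Schatten norm of $A-I$.

**Corollary 1:** Let $r$ be the least positive integer with $r\gamma(\lambda_r)\ge d$. Then
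$$r\le k_\Lambda(\epsilon)\le2r-1,\qquad r-T+1\le N\le2r+T-2. \tag{11}$$

**Proof:** At most $r-1$ eigenvalues $\theta_i$ of $A$ exceed $\lambda_r$. Multiply $\prod_i(1-\lambda/\theta_i)$ by the Chebyshev polynomial of degree $r$ for $[1,\lambda_r]$, normalized to equal 1 at zero. If $\lambda_r=1$, use $1-\lambda$ instead. The product has degree at most $2r-1$ and modulus at most $\epsilon$ on the spectrum. Hence $k_\Lambda(\epsilon)\le2r-1$.

For the lower bound, suppose that $r\ge2$, so that $\lambda_{r-1}>1$. Take a matrix whose eigenvalues are the $r$ extreme points of the Chebyshev polynomial of degree $r-1$ for $[1,\lambda_{r-1}]$. Extended by the identity, it belongs to $\mathcal A(\Lambda)$.

For a positive definite matrix, the worst relative energy error after $n$ conjugate gradient steps equals the least maximum modulus on the spectrum of a polynomial $p$ with degree at most $n$ and $p(0)=1$ (ref. 15). For $n=r-1$, alternation shows that this value is $1/\cosh((r-1)\gamma(\lambda_{r-1}))>\epsilon$. Hence $k_\Lambda(\epsilon)\ge r$. The bounds for $N$ follow from theorem 3. ∎

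## COMPARISON WITH RANDOMIZED METHODS

A randomized method makes its choices as measurable functions of the data and an independent random seed.

**Theorem 4:** Suppose that $\lambda_\infty=\lim\lambda_j>1$, and let $p>0$. Consider a randomized verifying method limited to $N-1$ evaluations in all, or any randomized method limited to $N-T-1$. There are $A\in\mathcal A(\Lambda)$ and $b_1,\dots,b_T$, fixed in advance, for which the method meets all the tolerances with probability less than $p$.

**Proof:** It suffices to treat verifying methods. Take blocks satisfying condition (6) with total order $N$.

*The random instance.* Fix a subspace $E$ of large dimension $m\ge2N$. Choose the $q_{t,i}$ as a uniformly distributed orthonormal system in $E$, and put $b_t=q_{t,1}$. Let $W$ be an independent symmetric Gaussian matrix on $E$, extended by zero. Its independent entries have mean zero and variance $1/m$ off the diagonal and $2/m$ on it. With $\bar\lambda=(1+\lambda_\infty)/2$ and $0<\eta<1$, set
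$$Z=\bar\lambda I+\tfrac13(\bar\lambda-1)W,\qquad A=(1-\eta)A_q+\eta Z.$$

The event $\|W\|\le3$ has probability tending to 1 as $m\to\infty$. On this event, $I\le Z\le\lambda_\infty I$. Hence $A\in\mathcal A(\Lambda)$ and $\|A-A_q\|\le\eta\lambda_1$, and every acceptable answer satisfies $\|x\|\le2$.

For $A_q$, a point orthogonal to $q_{t,k_t}$ violates condition (2) by a fixed positive margin, because $e(C_t)>\epsilon_t$. By continuity, there are $\eta>0$ and $\xi>0$, independent of $m$, such that on the same event every acceptable answer to problem $t$ satisfies
$$|(x,q_{t,k_t})|>\xi. \tag{12}$$
Fix these numbers and put $\omega=\eta(\bar\lambda-1)/3$.

*The information received.* Fix the seed, and halt the method if it attempts more than $N-1$ evaluations. On $E^\perp$ the operator is a known multiple of $I$. The evaluation points may therefore be replaced by their successively orthonormalized projections $v_1,v_2,\dots$ in $E$. A dependent point is replaced by any new orthonormal vector.

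Let $\Pi_n$ project $E$ onto the complement of $v_1,\dots,v_{n-1}$. By symmetry of $A$, the new information in reply $n$ is $z_n=\Pi_nAv_n$. Given the $q_{t,i}$ and the earlier replies, orthogonal invariance of $W$ shows that $z_n$ is Gaussian with mean and covariance
$$\Pi_n\big[(1-\eta)A_q+\eta\bar\lambda I\big]v_n,\qquad\frac{\omega^2}{m}(\Pi_n+v_n\otimes v_n).$$

Regard $q_{t,1}$ as disclosed at the start of problem $t$, and $q_{t,j+1}$ as disclosed with its $j$th reply. Any remaining vectors of that problem are disclosed at its end. Let $h_n$ be the projection of $v_n$ on the span of the vectors still undisclosed when $v_n$ is chosen. Put $h_n=0$ after the method has stopped.

*An auxiliary law.* Define a law $\Pr_0$ by subtracting
$$\Delta_n=(1-\eta)\Pi_n(A_q-I)h_n$$
from the conditional mean of each $z_n$. By tridiagonality, the remaining mean involves only vectors disclosed up to and with reply $n$. Under $\Pr_0$, the undisclosed vectors therefore stay uniformly distributed in the complement of the disclosed ones. Hence
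$$\mathbb E_0\|h_n\|^2\le N/(m-N)\le2N/m.$$

Let $G_n$ be the event that $m\|h_i\|^2\le\rho_i$ for all $i\le n$, where the constants $\rho_i$ are chosen below. Let $\mathcal L_n$ be the likelihood ratio of the true law to $\Pr_0$ for the vectors $q_{t,i}$ and the first $n$ replies.

Under $\Pr_0$, the $i$th factor of $\mathcal L_n$ has conditional second moment at most $\exp(m\|\Delta_i\|^2/\omega^2)$. Also $\|\Delta_i\|\le\lambda_1\|h_i\|$. Given the $q_{t,i}$, each event $G_n$ is determined before reply $n$. Successive conditioning therefore gives
$$\mathbb E_0\big[\mathcal L_n^2\,1_{G_n}\big]\le\exp\big(\lambda_1^2\omega^{-2}(\rho_1+\dots+\rho_n)\big).$$
By the Schwarz and Markov inequalities, for $n\ge0$,
$$\Pr(G_n\setminus G_{n+1})^2\le\frac{2N}{\rho_{n+1}}\exp\big(\lambda_1^2\omega^{-2}(\rho_1+\dots+\rho_n)\big).$$
The $\rho_i$ can thus be chosen in turn, independently of $m$ and the seed, so that $\Pr(G_{N-1})>1-p/2$.

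*Conclusion.* If the method answers all the problems, some problem $t$ receives at most $k_t-1$ evaluations. Every $v_n$ up to the end of that problem is chosen while $q_{t,k_t}$ is undisclosed. The projection of the answer on $E$ lies in the span of these $v_n$. On $G_{N-1}$, an answer of norm at most 2 therefore satisfies
$$|(x,q_{t,k_t})|\le2\Big(\frac1m\sum_{i<N}\rho_i\Big)^{1/2}.$$
For large $m$ this contradicts inequality (12).

Success together with $\|W\|\le3$ thus has probability less than $p/2$. Take $m$ so large that $\Pr(\|W\|\le3)\ge\frac12$ as well. Averaging over the seed and conditioning on this event yields the required instance. ∎

## OPTIMALITY IF THE INITIAL ESTIMATE LIES BELOW $A^{-1}$

The other monotone case is $V^{(0)}=I\le A^{-1}$. It suits problems whose difficulty comes from small eigenvalues. Here both the class and the measure of accuracy are changed.

For $X\ge I$, put $\pi_r(X)=\lambda_1(X)\cdots\lambda_r(X)$, with $\pi_0=1$. Given $\mu_1\ge\mu_2\ge\dots\ge1$, consider all instances with $A$ strongly positive and
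$$A\le I,\qquad\pi_r(A^{-1})\le\mu_1\cdots\mu_r\quad(r\ge1),\qquad(b_t,A^{-1}b_t)\le1. \tag{13}$$
The value $b_t=0$ is now allowed. An answer must satisfy $\|Ax+b_t\|\le\epsilon_t$.

In place of test (3), the algorithm stops at the first $n\ge0$ for which $S_n$ contains such a point, and returns it. This is a least-squares calculation requiring no evaluation.

**Theorem 5:** Let $(k_t)$ be the counts of this algorithm on any instance satisfying conditions (13). For every deterministic method correct on all such instances, there is one on which it uses at least $k_t-1$ evaluations for every $t$. If the method is verifying, $k_t-1$ can be replaced by $k_t$.

**Proof:** Lemma 2 remains valid, since the new test is also passed when $S_n$ contains the minimum. Each problem ends because the conjugate gradient iterates lie in the spaces $K_n$ and converge. A problem with $k_t=0$ is assigned no matrix and a zero linear term; this does not affect the proof of lemma 3.

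For $k=k_t\ge1$, let $C_t$ again be the tridiagonal matrix of $B_{k-1}$ on $K_k$. Put $Z_t=B_{k-1}^{-1}\ge I$ and $\beta_t=\|V_t^{1/2}b_t\|$. By lemma 1,
$$V_t^{1/2}Z_tV_t^{1/2}\le V_{t+1}\le A^{-1}. \tag{14}$$
Hence $\beta_t^2(C_t^{-1})_{11}\le1$.

On $K_{k-1}$, the gradient of the tridiagonal problem with linear term $\beta_tx_1$ is $V_t^{1/2}$ times the original gradient. Since $V_t\ge I$ and the stopping test failed, its norm exceeds $\epsilon_t$ throughout that subspace. Thus, in the instance of lemma 3, no point orthogonal to $q_{t,k_t}$ is acceptable.

It remains to verify the product bounds for $A_q$. Both $V_t$ and $Z_t$ are finite-rank nonnegative perturbations of $I$. Obtain $V'$ from $V_t$ by replacing all but its $r$ largest eigenvalues with 1. Obtain $Z'$ from $Z_t$ in the same way, keeping $s$ eigenvalues.

By inequality (14), $V_{t+1}\ge V_t^{1/2}Z'V_t^{1/2}$. The latter operator has the same eigenvalues as $Z'^{1/2}V_tZ'^{1/2}$, and
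$$Z'^{1/2}V_tZ'^{1/2}\ge Z'^{1/2}V'Z'^{1/2}\ge I.$$
The middle operator differs from $I$ by rank at most $r+s$, and its determinant is $\pi_r(V_t)\pi_s(Z_t)$. Therefore
$$\pi_{r+s}(V_{t+1})\ge\pi_r(V_t)\,\pi_s(Z_t).$$
Induction gives
$$\prod_t\pi_{s_t}(Z_t)\le\pi_r(A^{-1})\qquad\text{whenever }\sum_ts_t=r.$$
The maximum of the left side is $\pi_r(A_q^{-1})$. The instance therefore satisfies conditions (13), and lemma 3 proves the verifying case. The other case follows by appending an evaluation at each answer. ∎

## APPLICATION TO OPTIMAL CONTROL THEORY

Consider the payoff
$$\frac12\int_0^\ell\big[(z-z_d)^{\mathsf T}Q(z-z_d)+u^{\mathsf T}Ru\big]\,d\tau$$
subject to
$$\dot z=Fz+Gu,\qquad z(0)=z_0\in\mathbb R^n.$$
The matrices are bounded measurable functions of $\tau$. The matrix $Q$ is symmetric and nonnegative, and $R$ is symmetric and uniformly positive definite. The initial condition $z_0$ and the square-integrable desired trajectory $z_d$ may change arbitrarily from one problem to the next.

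Give the controls the inner product $\int u^{\mathsf T}Rv\,d\tau$. Apart from a constant, the payoff has the form (1) with $A=I+\Gamma^*\Gamma$, where
$$(\Gamma u)(\tau)=Q^{1/2}(\tau)X(\tau)\int_0^\tau X^{-1}(s)G(s)u(s)\,ds$$
and $X$ is the fundamental matrix of $F$. Only the linear term depends on $z_0$ and $z_d$. A gradient costs one forward and one backward integration. The same is true of $b_t$, which is not counted below.

Integration on $L^2(0,\ell;\mathbb R^n)$ has singular values $2\ell/[\pi(2i-1)]$, each repeated $n$ times. Hence $A\in\mathcal A(\Lambda)$ with
$$\lambda_j=1+\frac{c^2}{j^2},\qquad c=\frac{2n\ell}{\pi}\,\sup_\tau\|Q^{1/2}X\|\;\sup_\tau\|X^{-1}GR^{-1/2}\|. \tag{15}$$
For these bounds, $\gamma(\lambda_j)=2\operatorname{arcsinh}(j/c)$.

Let every tolerance equal $\epsilon_0$, put $d_0=\operatorname{arccosh}(1/\epsilon_0)$, and suppose that $Td_0\le c$. Since $\operatorname{arcsinh}s\le s$ for $s\ge0$, and $2\operatorname{arcsinh}s\ge s$ for $0\le s\le1$, the integer $r$ of corollary 1 satisfies
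$$\sqrt{cTd_0/2}\le r\le\big\lceil\sqrt{cTd_0}\,\big\rceil.$$
The rank-one algorithm therefore solves all $T$ control problems with at most
$$T+2\sqrt{cTd_0}$$
evaluations.

Over the operator class (15), no deterministic verifying method has a smaller worst case than the rank-one algorithm. Conjugate gradients restarted for each problem have a worst case of at least $T\sqrt{cd_0/2}$. These lower bounds concern the whole operator class; a method that uses the differential equations directly may do better.

## EXAMPLES AND RESULTS OF ANALYSIS

First let $\lambda_j=\kappa>1$ for every $j$, so that only the condition number is bounded. Condition (6) then separates, and the sharp Chebyshev bound gives
$$N=\sum_t\left\lceil\frac{d_t}{\gamma(\kappa)}\right\rceil,\qquad k_\Lambda(\epsilon)=\left\lceil\frac{d}{\gamma(\kappa)}\right\rceil.$$
Reuse brings no worst-case gain in this class. For sufficiently small $d_t$, the two numbers are $T$ and 1. Thus the constant $T-1$ in inequality (10) cannot be reduced.

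Next take the bounds (15) with $c=10^4$, $T=100$, and $\epsilon_0=10^{-3}$. Corollary 1 gives $r=195$ for one problem and $r=1956$ for the sequence. Restarted conjugate gradients need at least 19,500 evaluations in the worst case. The rank-one algorithm never needs more than 4,010.

## CONCLUDING REMARKS

For successive quadratic problems with $A\ge I$ and arbitrary upper bounds on the eigenvalues, retaining the rank-one operator gives the full worst-case saving available to a deterministic verifying method. Neither a one-dimensional search nor knowledge of the bounds is required. To within $T-1$ evaluations, the worst-case cost is that of one conjugate gradient run in which the quantities $\operatorname{arccosh}(1/\epsilon_t)$ have been added.

The results assume a fixed Hessian, exact arithmetic, and retention of every correction. The lower bounds use the sequential arrival of the linear terms and are not asserted for block methods that receive them together. Randomized methods have been treated only for $A\ge I$ with $\lambda_\infty>1$, which excludes the bounds (15). No addition law is claimed for the case $A\le I$.
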